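\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\eBP}{\epsilon_{\mathrm{BP}}}
\newcommand{\eMAP}{\epsilon_{\mathrm{MAP}}}
\newcommand{\epot}{\epsilon_{\mathrm{pot}}}
\newcommand{\euc}{\epsilon_{\mathrm{uc}}}
\newcommand{\es}{\epsilon_{\star}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\pw}{pw}

\begin{document}
\title{When Partially Information Coupled Turbo Codes Fail to Saturate on the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine what partially information coupled turbo codes (PIC-TCs) lose by leaving their component turbo codes intact. We consider the binary erasure channel and ensembles with identical rate-$\frac12$ recursive constituent encoders, uniform random interleavers and random parity puncturing. We find the limit of the belief propagation (BP) threshold under uniform coupling as the coupling memory $m$ grows. We also find the maximum-a-posteriori (MAP) threshold, which does not depend on $m$. For the $(1,\frac57)$ encoder and for every encoder with primitive feedback of degree at least three, including the LTE encoder, we prove that the BP limit is strictly below the MAP threshold at every positive coupling ratio. For these encoders, the limit is approached at the exact order $1/m$, and no allocation of the shared bits improves this order. In contrast, the threshold saturates for the two-state accumulator. The loss can be large: for random encoders of growing memory and overall rate $R$, the MAP threshold tends to $1-R$ while the BP limit tends to $(1-R)/(1+R)$.
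\end{abstract}

\section{Introduction}
Spatial coupling can raise the belief propagation (BP) threshold of a code ensemble to its maximum-a-posteriori (MAP) threshold. This effect, called threshold saturation, was first proved for low-density parity-check (LDPC) codes on the binary erasure channel (BEC) \cite{KRU}. General theories for scalar recursions followed \cite{Yedla,wave}, and potential functions were then used to treat turbo-like codes that are coupled at the level of their convolutional encoders \cite{Moloudi,GSC}.

Partially information coupled turbo codes (PIC-TCs) \cite{Yang} are coupled at a higher level. Each code block (CB) is a complete turbo code, and nearby CBs merely have some information bits in common, so existing encoders and decoders can be reused. Qiu, Wu, Xie and Yuan \cite{source} introduced a general coupling memory $m$ and studied density evolution (DE) on the BEC. Their thresholds coincide for $m=1,2,3$, whereas later computations show a slow growth with $m$ \cite{journal,duo}. The computations in \cite{GSC} go up to $m=1000$. That paper reports that saturation has been neither observed nor proved for PIC-TCs, and it lists their MAP threshold as unknown. Such data cannot separate slow convergence from a permanent loss.

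In this paper, we ask what it costs to keep the turbo code intact. We work on the BEC with the randomly interleaved ensemble of Section~\ref{sec:model}, for any positive coupling ratio and any random parity puncturing. The answer is expressed through the fixed-point curve $\alpha$ of a single turbo decoder and its running minimum $\beta$.
\begin{itemize}
\item Under uniform coupling, the BP threshold converges to a value $\es$ given by an area rule for $\beta$, with explicit bounds at every $m$ (Theorem~\ref{thm:limit}).
\item If the turbo decoder has a discontinuous transition, the distance to $\es$ is of exact order $1/m$. No nonuniform coupling has a better order (Theorem~\ref{thm:speed}).
\item For every $m$, the MAP threshold is given by the same area rule applied to $\alpha$ (Theorem~\ref{thm:map}).
\item The transition is discontinuous, and saturation fails, for the $(1,\frac57)$ encoder and for all encoders with primitive feedback of degree at least three. Saturation holds for the accumulator (Theorem~\ref{thm:sat}).
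\item For random encoders of growing memory, the loss at overall rate $R$ tends to $R(1-R)/(1+R)$ (Theorem~\ref{thm:strong}).
\end{itemize}

Area rules for coupled systems with possibly discontinuous transfer functions are developed in \cite{wave}. The limit in Theorem~\ref{thm:limit} is of that type once a whole turbo decoder is regarded as one component. Limits below the MAP threshold are known for coupled codes with hard-decision component decoders \cite{Jian}. Here, however, every trellis is decoded optimally and the decoder is full BP on the code graph. The obstruction is closer to the pinning of discontinuous fronts in nonlocal phase transition models \cite{Bates,Anderson}. The formula in Theorem~\ref{thm:map} is the one predicted by the Maxwell construction \cite{Maxwell}, and the invariance of the MAP threshold under coupling was proved for LDPC ensembles in \cite{Giurgiu}. The usual area theorem argument only bounds the MAP threshold from above. To disprove saturation we need a bound from below, so we prove the formula in full.

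\section{Partially Information Coupled Turbo Codes}\label{sec:model}
This section defines the ensemble and its thresholds. It then introduces the two curves on which the analysis rests.

\subsection{Encoding of PIC-TCs}
Each of the $L$ CBs is a turbo code with $K$ information bits and two copies of a minimal encoder $(1,g_f/g_b)$. The binary polynomials $g_f,g_b$ are coprime, $g_f(0)=g_b(0)=1$, and $\deg g_f\le\deg g_b=\nu$ with $\nu\ge1$. Each of the $2L$ trellises starts in the zero state, is left unterminated, and has its own independent uniform interleaver.

Let $\lambda\in(0,\frac12]$ be the coupling ratio. A \emph{coupling profile} of memory $m$ is a probability vector $w=(w_1,\ldots,w_m)$. We take $\lambda$ and $w$ to be rational, and we put $w_{-j}=w_j$ and $w_j=0$ for $j=0$ and $|j|>m$. The CBs $t$ and $t+j$ share $\lambda w_jK$ information bits, which are sent once. Every CB thus has $(1-2\lambda)K$ uncoupled bits. Bits shared with an index outside $[1,L]$ are zero. \emph{Uniform coupling}, as in \cite{source}, means $w_j=1/m$.

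Each parity bit is transmitted independently with probability $\rho\in(0,1]$. On a BEC with erasure probability $\epsilon\in(0,1)$, the parity erasure probability and the rate for $L\to\infty$ are
\begin{equation}\label{eq:eta}
\eta=1-\rho(1-\epsilon),\qquad R=\frac{1-\lambda}{1-\lambda+2\rho}.
\end{equation}
By linearity, we assume that the all-zero codeword is sent.

\subsection{Decoding of PIC-TCs}
Let $F(x,\eta)$ be the extrinsic erasure probability of an information bit under BCJR decoding of an infinite trellis whose information and parity bits are erased with probabilities $x$ and $\eta$. We usually suppress $\eta$. Both trellises of CB $t$ have the same output erasure probability $p_t$, so the message that this CB sends to another CB is erased with probability $y_t=p_t^2$. The DE recursion is
\begin{align}
p_t&\leftarrow F\big(a_t(\mathbf y)\,p_t\big),\qquad 1\le t\le L,\label{eq:DE}\\
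a_t(\mathbf y)&=\epsilon\Big(1-2\lambda+\lambda\sum\nolimits_{j\in\mathbb Z}w_jy_{t+j}\Big)\le\epsilon .\nonumber
\end{align}
It starts from $p_t=1$ on $[1,L]$, and $p_t=0$ elsewhere. The recursion is monotone, so it decreases to its largest fixed point. The BP threshold $\eBP(w)$ is the supremum of those $\epsilon$ for which this fixed point is zero for all $L$.

\begin{remark}
The recursion printed in \cite[Eq.~(3)]{source} has $p_{t+j}$ in place of $p_{t+j}^2$. A shared bit is attached to both trellises of the other CB, so BP yields both factors, as in \cite[Eq.~(14)]{duo}.
\end{remark}

Put $Q(y)=(1-2\lambda)y+\lambda y^2$. Without boundaries, \eqref{eq:DE} becomes the uncoupled recursion
\begin{equation}\label{eq:uc}
p\leftarrow F\big(\epsilon Q'(p^2)\,p\big),
\end{equation}
whose threshold we denote by $\euc$.

Let $H$ be the entropy of the information bits given the channel output, averaged over the ensemble. We define
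\[
h(\epsilon)=\lim_{L\to\infty}\limsup_{K\to\infty}\frac{H}{LK},\qquad
\eMAP=\sup\{\epsilon:h(\epsilon)=0\}.
\]

\subsection{Fixed-Point Curve of the Component Decoder}
We first collect some properties of $F$. Let $A(x)=\int_0^xF$.

\begin{lemma}\label{lem:F}
On $[0,1)\times(0,1)$, the function $F$ is analytic and nondecreasing in $\eta$, with $F(0)=0$, $F<1$ and $\partial_xF>0$. Moreover,
\begin{equation}\label{eq:slope}
F'(0)=2\sum_{j\ge1:\ g_b\mid 1+D^j}\eta^{\wt((1+D^j)g_f/g_b)} .
\end{equation}
The conditional entropy of one trellis is $KA(x)+o(K)$, and $A(1)=\eta$.
\end{lemma}
\begin{proof}
Monotonicity is clear. The forward and backward BCJR messages are subspaces of the state space. They form finite Markov chains with transition probabilities that are polynomial in $(x,\eta)$ \cite{Kurkoski}. By minimality, $\nu$ consecutive unerased sections reset either chain to $\{0\}$. Hence the stationary laws are unique and analytic. Also, the probability that the erasure of input $j$ is pivotal for input $0$ decays exponentially in $|j|$, locally uniformly. By Russo's formula, $\partial_xF$ is the sum of these probabilities over $j\ne0$.

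For a given input of finite weight there are finitely many trellis paths, and those of infinite parity weight are almost surely excluded by the received parity bits. Finite parity weight requires the input to be divisible by $g_b$. This gives $F(0)=0$ and \eqref{eq:slope}. For $x>0$, prescribing a finite erasure pattern between two resets shows that $F<1$ and that each $j$ in \eqref{eq:slope} is pivotal with positive probability.

The entropy statement is the area theorem \cite{AKtB}: the derivative of the conditional entropy in $x$ is the sum of the extrinsic erasure probabilities of the inputs. At $x=1$ the entropy is $\eta K$, because the map from inputs to parity bits is bijective.
\end{proof}

Let $F^{-1}(p)$ be the length of $\{x\in[0,1):F(x)<p\}$. This is the inverse of $F$, extended by the value $1$. For $y\in[0,1]$, define
\begin{equation}\label{eq:alpha}
\alpha(y)=\frac{F^{-1}(\sqrt y)}{\sqrt y},\qquad
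\beta(y)=\min_{y\le z\le1}\alpha(z),
\end{equation}
where $\alpha(0)=1/F'(0)$. By Lemma~\ref{lem:F}, both functions are positive, jointly continuous in $(y,\eta)$ and nonincreasing in $\eta$, and $\alpha(1)=\beta(1)=1$. For $0\le a<1$ and $0<p\le1$,
\begin{equation}\label{eq:equiv}
p\le F(ap)\iff\alpha(p^2)\le a .
\end{equation}
Thus $\alpha$ traces all fixed points of a turbo decoder whose information bits are erased with probability $a$. The curve $\beta$ keeps the fixed points that the decoder reaches, and it is flat across the jumps between them.

Let $V(y)=\int_0^y\alpha$ and $W(y)=\int_0^y\beta$. Then
\begin{equation}\label{eq:V}
V(p^2)=2\int_0^pF^{-1},\qquad V(1)=2(1-\eta).
\end{equation}
With $\eta$ tied to $\epsilon$ by \eqref{eq:eta}, we set
\begin{align}
\es&=\sup\{\epsilon:W\ge\epsilon Q\text{ on }[0,1]\},\label{eq:es}\\
\epot&=\sup\{\epsilon:V\ge\epsilon Q\text{ on }[0,1]\}.\label{eq:epot}
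\end{align}
Both conditions are monotone in $\epsilon$. They hold for small $\epsilon$ and, by \eqref{eq:V}, fail near $1$. Hence $0<\es\le\epot<1$. We write $\eta_\star$ for the value of $\eta$ at $\es$.

We say that the turbo decoder has a \emph{discontinuous transition} at $\eta$ if
\begin{equation}\label{eq:J}
\alpha(0)>\min\nolimits_{[0,1]}\alpha .
\end{equation}

\section{Performance Analysis under BP Decoding}
In this section, we show that $\es$ is the limit of the BP threshold. We then determine how fast the limit is reached.

\subsection{The Limiting Threshold}
Call a nonzero vector $\mathbf y\in[0,1]^L$, extended by zeros, \emph{stalled} if $\beta(y_t)\le a_t(\mathbf y)$ whenever $y_t>0$.

\begin{lemma}\label{lem:stall}
If a stalled vector exists, then \eqref{eq:DE} does not converge to zero. If $\beta(y)\le\epsilon Q'(y)$ for some $y>0$, then \eqref{eq:uc} does not converge to zero.
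\end{lemma}
\begin{proof}
Replace each positive $y_t$ by some $y_t'\ge y_t$ with $\alpha(y'_t)=\beta(y_t)$, and keep the zeros. Then $\alpha(y_t')\le a_t(\mathbf y')$ on the support. By \eqref{eq:equiv} and induction, the iterates satisfy $p_t^2\ge y'_t$. The same argument applies to \eqref{eq:uc}.
\end{proof}

In the spirit of \cite{Yedla}, we assign to a finitely supported $\mathbf y\in[0,1]^{\mathbb Z}$ the potential
\[
E(\mathbf y)=\sum_t\big[W(y_t)-\epsilon(1-2\lambda)y_t\big]-\epsilon\lambda\sum_{t<s}w_{s-t}y_ty_s .
\]
Its derivatives are $\partial_tE=\beta(y_t)-a_t(\mathbf y)$. If $\mathbf y$ equals $z$ on $\ell$ consecutive positions and vanishes elsewhere, then
\begin{equation}\label{eq:const}
E(\mathbf y)\le\ell\,[W(z)-\epsilon Q(z)]+m .
\end{equation}

\begin{theorem}\label{thm:limit}
For every encoder and every coupling profile,
\[
\eBP(w)\le\es\le\Big(1+\frac{\lambda\max_jw_j}{2(1-\lambda)}\Big)\,\eBP(w).
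\]
In particular, $0\le\es-\eBP(w)\le\frac{\lambda}{2(1-\lambda)m}$ under uniform coupling.
\end{theorem}
\begin{proof}
If $\epsilon>\es$, then $W(z)<\epsilon Q(z)$ for some $z$. By \eqref{eq:const}, the minimum of $E$ over $[0,1]^L$ is negative for large $L$. A minimizer is nonzero and has $\partial_tE\le0$ on its support, so it is stalled. This proves the first inequality.

Now suppose that DE fails at $\epsilon$ for some $L$. Run \eqref{eq:DE} on the half-line $t\ge1$ instead. The iterates are nondecreasing in $t$ and dominate those of the finite chain. Their limit is a fixed point in which $y_t$ increases from $0$ to some $z>0$. Put $\Delta_t=y_t-y_{t-1}\ge0$. Since $\beta$ is nondecreasing and $\beta\le\alpha$, \eqref{eq:equiv} gives
\[
W(z)\le\sum\nolimits_t\beta(y_t)\Delta_t\le\sum\nolimits_ta_t(\mathbf y)\Delta_t .
\]
Let $T(k)=\sum_{j\ge k}w_j$. Then $\sum_jw_jy_{t+j}=\sum_sT(s-t)\Delta_s$ and $T(k)+T(-k)=2+w_k$. Symmetrizing in $s$ and $t$ yields
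\[
\sum_ta_t(\mathbf y)\Delta_t=\epsilon Q(z)+\frac{\epsilon\lambda}{2}\sum_{s,t}w_{s-t}\Delta_s\Delta_t .
\]
The last sum is at most $z^2\max_jw_j$, and $Q(z)\ge(1-\lambda)z^2$. Hence $W(z)\le\zeta\epsilon Q(z)$, where $\zeta$ is the factor in the theorem. Since $W$ is nonincreasing in $\epsilon$, the condition in \eqref{eq:es} fails above $\zeta\epsilon$. Thus $\es\le\zeta\epsilon$, and we let $\epsilon\downarrow\eBP(w)$.
\end{proof}

\subsection{The Effect of the Coupling Memory}
The following consequences of \eqref{eq:J} will be used twice. Let $b=(1+\es)/2$.

\begin{lemma}\label{lem:jump}
Assume \eqref{eq:J} at $\eta_\star$. There are $\theta\in(0,\frac14)$, $\kappa>0$, $\Lambda\ge1$ and a compact interval $I\subset(0,1)$ with $\eta_\star$ in its interior such that the following hold.
\begin{enumerate}
\item[(a)] For $\eta\in I$, $\beta$ is constant and $\alpha\ge\beta+\kappa$ on $[0,2\theta]$.
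\item[(b)] On $[0,1]\times I$, $\min(\beta,b)$ is $\Lambda$-Lipschitz in $y$ and in $\eta$.
\item[(c)] At $\epsilon=\es$, we have $W\ge\es Q$, and some $z\in[\theta,1]$ satisfies $W(z)=\es Q(z)$ and $\beta(z)\le\es$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from joint continuity. On the compact subset of $[\theta,1]\times I$ where $\alpha\le b$, we have $F^{-1}(\sqrt y)\le b<1$. There $\alpha$ is continuously differentiable, by the implicit function theorem. So $\min(\alpha,b)$ is Lipschitz on $[\theta,1]\times I$. Running minima preserve this property, and (b) follows with the help of (a).

The inequality in (c) holds by continuity. For $\epsilon$ slightly above $\es$, we have $W/Q<\epsilon$ somewhere. By (a), $W/Q$ decreases on $(0,\theta]$, so this happens in $[\theta,1]$. Take for $z$ a limit of such points as $\epsilon\downarrow\es$. It minimizes $W-\es Q$, whence $\beta(z)\le\es Q'(z)\le\es$.
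\end{proof}

\begin{theorem}\label{thm:speed}
Assume \eqref{eq:J} at $\eta_\star$. There is $c>0$, depending only on the encoder, $\lambda$ and $\rho$, such that
\[
\eBP(w)\le\es-c/m
\]
for every $m\ge1$ and every coupling profile of memory $m$.
\end{theorem}
\begin{proof}
Let $\epsilon=\es-\delta$ with $0<\delta\le\delta_0$. Here $\delta_0$ is so small that $\eta\in I$, $\epsilon\ge\es/2$ and $\es+\Lambda\delta_0<b$. By Lemma~\ref{lem:jump}(b) and (c),
\begin{equation}\label{eq:mu}
W(z)-\epsilon Q(z)\le\mu:=(\Lambda+1)\delta .
\end{equation}
We will minimize $E$ subject to $y_t\ge\theta$ and show that the minimizer is stalled unless $\mu$ is at least of order $1/m$.

1) \emph{Removing one position.} For a finite $S\subset\mathbb Z$, let $e(S)$ be the minimum of $E$ over vectors with $y_t\in[\theta,1]$ on $S$ and $y_t=0$ elsewhere. Since $w_j\ge0$, we have $E(\mathbf y\vee\mathbf y')+E(\mathbf y\wedge\mathbf y')\le E(\mathbf y)+E(\mathbf y')$. Therefore
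\[
e(S\cup S')+e(S\cap S')\le e(S)+e(S').
\]
By \eqref{eq:const} and \eqref{eq:mu}, $e([1,\ell])\le\ell\mu+m$ for all $\ell$. As $e$ is translation invariant, some $\ell$ satisfies $e([1,\ell])-e([2,\ell])\le2\mu$. With this $\ell$, the displayed inequality gives
\begin{equation}\label{eq:remove}
e(S)-e(S\setminus\{t\})\le2\mu\quad\text{if }S\supseteq[t,t+\ell-1].
\end{equation}

Take $L=2(\ell+m)$ and $S=[1,L]$, and let $\mathbf y$ attain $e(S)$. Suppose that $\mathbf y$ is not stalled. Then $\partial_tE>0$ for some $t\in S$, which forces $y_t=\theta$. By reflection, assume $t\le L/2$. Applying \eqref{eq:remove} once or twice, we obtain for $t<s\le t+m$
\begin{equation}\label{eq:budget}
\begin{split}
E(\mathbf y)-e(S\setminus\{t\})&\le2\mu,\\
E(\mathbf y)-e(S\setminus\{t,s\})&\le4\mu .
\end{split}
\end{equation}
Let $J=\{j\ge1:w_j\ge\frac1{2m}\}$. Then $\sum_Jw_j\ge\frac12$, and so $\sum_Jw_j^2\ge\frac1{4m}$.

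2) \emph{The case $y_s\le2\theta$ for some $s=t+j$ with $j\in J$.} Minimality gives $\partial_sE\ge0$. Since $W$ is linear on $[0,2\theta]$, setting $y_t=y_s=0$ lowers $E$ by exactly
\[
y_t\,\partial_tE+y_s\,\partial_sE+\epsilon\lambda w_jy_ty_s\ge\frac{\epsilon\lambda\theta^2}{2m}.
\]

3) \emph{The case $y_{t+j}>2\theta$ for all $j\in J$.} Minimality gives $\partial_{t+j}E\le0$, so $\beta(y_{t+j})\le\epsilon<b$. Hence $y_{t+j}<1$, and in fact $\partial_{t+j}E=0$. First set $y_t=0$. This does not increase $E$, and it raises $\partial_{t+j}E$ to $r_j=\epsilon\lambda\theta w_j$. Next decrease every $y_{t+j}$, $j\in J$, by $r_j/\Lambda\le\theta$. The resulting vector is admissible for $e(S\setminus\{t\})$. The second-order interaction terms are nonpositive. By Lemma~\ref{lem:jump}(b), $E$ therefore drops by at least
\[
\sum_{j\in J}\Big(\frac{r_j^2}{\Lambda}-\frac{r_j^2}{2\Lambda}\Big)\ge\frac{(\epsilon\lambda\theta)^2}{8\Lambda m}.
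\]

In both cases, \eqref{eq:budget} implies $\mu\ge(\epsilon\lambda\theta)^2/(16\Lambda m)$. This is false for $\delta=c/m$ when $c\le\delta_0$ is a sufficiently small constant. For that $\delta$ the vector $\mathbf y$ is stalled, and Lemma~\ref{lem:stall} completes the proof.
\end{proof}

\section{Performance Analysis under MAP Decoding}
In this section, we compute the conditional entropy of the ensemble.

\begin{theorem}\label{thm:map}
For every encoder and every coupling profile,
\[
h(\epsilon)=\max_{0\le y\le1}\,[\epsilon Q(y)-V(y)].
\]
Consequently, $\eMAP=\epot$, regardless of $m$ and $w$.
\end{theorem}

The proof occupies the next two subsections. It adapts the Hamilton--Jacobi method and the convex selection idea of \cite{Mourrat,CMX}. It also uses the observation that fixing a few variables removes short linear relations \cite{rank}.

\subsection{An Interpolating Graph Model}
Fix $L>2m$ and close the chain into a ring. The chain is recovered by setting at most $mK$ bits to zero, so the two entropies differ by at most $mK$. It suffices to prove the formula for the ring as $K\to\infty$. We keep $\eta$ fixed, and constants may depend on everything except $K$.

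Call an input position of a trellis a \emph{socket}. An uncoupled bit occupies two sockets and a shared bit occupies four, all in distinct trellises. Choose an integer $q\ge1$ such that all $q\lambda w_j$ are integers, and let $K=qn$. Split the information bits into $n$ \emph{rounds} of identical composition. A round occupies $q$ sockets of each trellis, hence $M=2Lq$ sockets in total. It contains $M(1-2\lambda)/2$ uncoupled bits and $M\lambda/2$ shared bits.

For $i+k\le n$, let $\mathcal X(i,k)$ be the space of binary assignments to the sockets that produce zero at all unerased parity positions and obey the following rules. The first $i$ rounds are \emph{tied}, meaning that all sockets of the same bit agree. The next $k$ rounds are \emph{free}, with no further constraint. All remaining sockets are zero. Put
\[
f(i,k)=\tfrac1M\Ex\dim\mathcal X(i,k),\quad d(i,k)=f(i,k)-f(i,k-1).
\]
The increments of $f$ in either argument lie in $[0,1]$. On the BEC, an erased bit is tied and a received bit is zero. The number of erased bits of each type fluctuates by $O(\sqrt n)$, and each bit changes the dimension by at most one. Hence the ring has
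\begin{equation}\label{eq:Hf}
H/(LK)=2f(\lfloor\epsilon n\rfloor,0)/n+o(1).
\end{equation}

Let $P(p)=Q(p^2)/2$. This function is convex, and $0\le P'\le1$ on $[0,1]$.

\begin{lemma}\label{lem:step}
The function $d(i,k)$ is nondecreasing in $k$. Let $j=\lfloor n^{3/4}\rfloor$, $j<k<n-i$ and $\omega=d(i,k+1)-d(i,k-j)$. Then
\[
f(i+1,k-1)-f(i,k-1)=P(d(i,k))+O(\omega+n^{-1/4}).
\]
\end{lemma}
\begin{proof}
Call a socket \emph{live} if it does not vanish identically on the space under consideration. Let $\gamma_k$ be the probability that a given free socket is live in $\mathcal X(i,k)$. By the symmetry of the ring, this is the same for all trellises. Setting a socket to zero lowers the dimension by one exactly when the socket is live, and it never creates live sockets. Free sockets of one trellis are exchangeable. Zeroing a round one socket at a time therefore gives
\begin{equation}\label{eq:sandwich}
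d(i,k)\le\gamma_k\le d(i,k+1).
\end{equation}

Let $\mathcal F$ record the parity erasures, the positions of the tied bits, and the set of free sockets in each trellis. Given $\mathcal F$, the space $\mathcal X(i,k)$ is determined. The free sockets are still assigned to bits uniformly, and independently in different trellises. Let $\Gamma_\tau$ be the fraction of free sockets of trellis $\tau$ that are live, so that $\Ex\Gamma_\tau=\gamma_k$.

Let $Y$ be the dimension lost when the $jq$ sockets of the last $j$ free rounds are zeroed in trellis $\tau$ only. The reasoning that led to \eqref{eq:sandwich} gives
\[
\Ex[Y\mid\mathcal F]\le jq\,\Gamma_\tau,\qquad \Ex Y\ge jq\,\gamma_{k-j}\ge jq(\gamma_k-\omega).
\]
A transposition in an interleaver, or a change of one parity erasure, alters $Y$ by $O(1)$. By Azuma's inequality, $\Ex|Y-\Ex Y|=O(\sqrt n)$. It follows that
\begin{equation}\label{eq:conc}
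\Ex|\Gamma_\tau-\gamma_k|=2\,\Ex(\gamma_k-\Gamma_\tau)^+=O(\omega+n^{-1/4}).
\end{equation}

Now view the $M$ sockets of the last free round as linear functionals on $\mathcal X(i,k)$. On average, $M\gamma_k$ of them are nonzero and their rank is $Md(i,k)$. By \eqref{eq:sandwich}, the nonzero ones are linearly independent except with probability at most $M\omega$. When they are independent, tying this round instead of zeroing it gains one dimension for each bit whose sockets are all live. Given $\mathcal F$, a bit has this property with probability $\prod\Gamma_\tau$, the product being over its two or four trellises. By \eqref{eq:conc}, the expected gain is $MP(\gamma_k)+O(\omega+n^{-1/4})$. Finally, $|\gamma_k-d(i,k)|\le\omega$.
\end{proof}

\subsection{The Large Block Length Limit}
By the Arzel\`a--Ascoli theorem, it suffices to identify any uniform subsequential limit $\psi(s,x)$ of $f(\lfloor sn\rfloor,\lfloor xn\rfloor)/n$ on the triangle $s,x\ge0$, $s+x\le1$. Such a limit is Lipschitz, and it is convex in $x$ with slopes in $[0,1]$. At $s=0$ the trellises are disconnected, so $\psi(0,x)=A(x)$ by Lemma~\ref{lem:F}.

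Suppose that $\psi(s,\cdot)$ has derivative $p$ at $x$, where $(s,x)$ is an interior point. The difference quotients over short intervals on either side of $x$ are close to $p$. This remains true for nearby $s$ and, when $n$ is large, for $f$. Since $d$ is monotone in $k$, all $d(i,k)$ with $(i/n,k/n)$ in a small neighborhood of $(s,x)$ are as close to $p$ as we wish. By Lemma~\ref{lem:step}, the increments of $f$ in $i$ are then close to $P(p)$. Hence $\psi$ is differentiable at $(s,x)$, and
\begin{equation}\label{eq:HJ}
\partial_s\psi=P(\partial_x\psi).
\end{equation}
By convexity in $x$, this covers almost every point.

Let $A^*(p)=\max_{x\in[0,1]}[px-A(x)]=\int_0^pF^{-1}$. By \eqref{eq:V}, $A^*(p)=V(p^2)/2$. In view of \eqref{eq:Hf}, it remains to show that
\begin{equation}\label{eq:hopf}
\psi(\epsilon,0)=\max_{0\le p\le1}\,[\epsilon P(p)-A^*(p)].
\end{equation}

1) \emph{Lower bound.} Fix $p$ and put $v=P'(p)$. For almost every $x_0\in(0,1-\epsilon)$, \eqref{eq:HJ} holds almost everywhere on the segment $x=x_0+v(\epsilon-s)$, $0\le s\le\epsilon$. Along it, convexity of $P$ gives
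\[
\tfrac{d}{ds}\psi=P(\partial_x\psi)-v\,\partial_x\psi\ge P(p)-vp .
\]
Integrating and letting $x_0\to0$, we obtain
\[
\psi(\epsilon,0)\ge A(v\epsilon)-v\epsilon p+\epsilon P(p)\ge\epsilon P(p)-A^*(p).
\]

2) \emph{Upper bound.} Define the smooth function
\[
\phi_N(s,x)=\frac1N\ln\int_0^1e^{N[px+sP(p)-A^*(p)]}\,dp .
\]
We have $\partial_x\phi_N\in[0,1]$, and $\partial_s\phi_N\ge P(\partial_x\phi_N)$ by Jensen's inequality. As $N\to\infty$, $\phi_N$ converges uniformly to $\max_p[px+sP(p)-A^*(p)]$, which equals $A(x)$ at $s=0$. For $\delta>0$, the function
\[
\psi-\phi_N-\delta\Big[s+\frac1x+\frac1{1-s-x}\Big]
\]
attains its maximum at a point with $x>0$ and $s+x<1$. Suppose that $s>0$ there. The convex function $\psi(s,\cdot)$ is touched from above by a smooth function, so it is differentiable at $x$ and \eqref{eq:HJ} applies. With $r=\delta/(1-s-x)^2$, stationarity gives $\partial_x\psi\le\partial_x\phi_N+r$ and $\partial_s\psi=\partial_s\phi_N+r+\delta$. Hence
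\[
P(\partial_x\psi)\le P(\partial_x\phi_N)+r\le\partial_s\phi_N+r<\partial_s\psi,
\]
which contradicts \eqref{eq:HJ}. The maximum is therefore at $s=0$. Letting $\delta\to0$ gives $\psi-\phi_N\le\max_x[A(x)-\phi_N(0,x)]$ on the whole triangle. Letting $N\to\infty$ proves \eqref{eq:hopf}, and with it Theorem~\ref{thm:map}.\hfill$\square$

\section{Results and Discussions}
We now compare the two thresholds for specific constituent encoders. After that, we relate the theorems to published DE computations.

\subsection{Threshold Saturation Results}
\begin{theorem}\label{thm:sat}
Let $\lambda\in(0,\frac12]$ and $\rho\in(0,1]$.
\begin{enumerate}
\item[(a)] If \eqref{eq:J} holds at $\eta_\star$, then $\euc<\es<\eMAP$.
\item[(b)] Condition \eqref{eq:J} holds at every $\eta\in(0,1)$ if $g_b$ is primitive with $\nu\ge3$, or if the encoder is $(1,\frac57)$.
\item[(c)] For the accumulator $(1,\frac1{1+D})$, we have $\es=\eMAP$.
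\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $z,\theta,\kappa$ from Lemma~\ref{lem:jump}. At $\es$, the function $\beta-\es Q'$ has integral zero over $[0,z]$ and strictly decreases on $[0,\theta]$. So it is negative at some $y>0$. This persists for slightly smaller $\epsilon$, and Lemma~\ref{lem:stall} gives $\euc<\es$.

For $\eta\in I$, we have $V(y)-W(y)\ge\kappa\min(y,2\theta)\ge2\theta\kappa y$. For $\epsilon$ slightly above $\es$, uniform continuity of $\beta$ gives $W(y)\ge\es Q(y)-\theta\kappa y$. Since $Q(y)\le y$, it follows that $V\ge(\es+\theta\kappa)Q\ge\epsilon Q$. Thus $\es<\epot=\eMAP$.

(b) Let $g_b$ be primitive with $\nu\ge3$. The indices in \eqref{eq:slope} are $j=k(2^\nu-1)$, $k\ge1$. Write $g_f/g_b=g_0+g_1/g_b$, where $g_0\in\{0,1\}$, $g_1\ne0$ and $\deg g_1<\nu$. The polynomial $(1+D^j)g_1/g_b$ has degree less than $j$ and consists of $k$ periods of a maximum-length sequence. Its weight is $k2^{\nu-1}\ge4k$, and adding $g_0(1+D^j)$ cannot lower this weight. By \eqref{eq:slope} and \eqref{eq:V},
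\[
\alpha(0)\ge\frac{\eta^{-4}-1}{2}>2(1-\eta)=\int_0^1\alpha\ge\min\alpha .
\]

For the $(1,\frac57)$ encoder, we compute $F$ by the method of \cite{Kurkoski}. Input $u$ takes the state $(s_1,s_2)$ to $(u+s_1+s_2,s_1)$ and produces the parity bit $v=u+s_1$. Let $\sA,\sB,\sC$ be the lines spanned by $(1,0),(1,1),(0,1)$, and let $\sS$ be the whole state space. Table~\ref{tab:chain} lists the forward chain. The backward chain is the same after $\sA$ and $\sC$ are interchanged.

\begin{table}[t]
\centering
\caption{Forward subspace chain of the $(1,\frac57)$ encoder}\label{tab:chain}
\begin{tabular}{|c|c|ccccc|}
\hline
Erased & Probability & $0$ & $\sA$ & $\sB$ & $\sC$ & $\sS$\\ \hline
none & $(1-x)(1-\eta)$ & $0$ & $0$ & $0$ & $\sA$ & $\sA$\\
$v$ & $(1-x)\eta$ & $0$ & $\sB$ & $\sC$ & $\sA$ & $\sS$\\
$u$ & $x(1-\eta)$ & $0$ & $\sC$ & $\sB$ & $\sA$ & $\sS$\\
$u,v$ & $x\eta$ & $\sA$ & $\sS$ & $\sS$ & $\sA$ & $\sS$\\ \hline
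\end{tabular}
\end{table}

Put $\xi=\eta/(1-\eta)$ and $r=\xi x/(1-x)$. The stationary law on $(0,\sA,\sB,\sC,\sS)$ is $(1,rc_1,rc_2,rc_3,r^2)/Z$, where
\begin{gather*}
c_2=\frac{(1-x)\eta}{1+\eta-x},\qquad c_1=1-c_2,\\
c_3=(1-x)\eta c_2+x(1-\eta)c_1,\qquad Z=1+r+rc_3+r^2 .
\end{gather*}
With the backward message relabeled, $u$ is undetermined exactly when both messages contain $\sA$, or both contain $\sB$, or $v$ is erased and at least one contains $\sC$. Hence
\[
Z^2F=\eta[Z^2-(1+r)^2]+r^2(c_1^2+c_2^2)+(1-\eta)(2r^3+r^4).
\]
Expanding in $r$ gives
\[
F=2\eta rc_3+r^2\big[c_1^2+c_2^2+\eta(2-2c_3-3c_3^2)\big]+O(x^3).
\]
At $x=0$, $c_3$ equals $c_0=\eta^2/(1+\eta)\le\frac12$, so the bracket is at least $\frac12$ there. Also $F'(0)=2\eta\xi c_0$ and $rc_3\ge\xi x\eta c_2\ge\xi c_0x(1-x)$. Therefore
\[
F(x)\ge F'(0)x+\tfrac{\xi}{2}(\xi-4\eta c_0)x^2+O(x^3).
\]
We have $\xi>4\eta c_0$, because $4\eta^2(1-\eta)<1+\eta$. Thus $x/F(x)<\alpha(0)$ for small $x>0$, which gives \eqref{eq:J}.

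(c) For the accumulator, $F(x)=1-\big(\frac{1-\eta}{1-\eta+\eta x}\big)^2$ is concave. So $\alpha$ is nondecreasing up to $y=F(1^-)^2$, and it is at least $1$ from there on. Hence $\beta=\min(\alpha,1)$. Up to the first point where $\alpha\ge1$, we have $W=V$. Beyond that point, $W-\epsilon Q$ increases. The conditions in \eqref{eq:es} and \eqref{eq:epot} are therefore equivalent.
\end{proof}

Part (b) covers the encoder used in \cite{source} and the LTE encoder $(1,\frac{15}{13})$. For these codes, coupling of large memory does improve on the uncoupled threshold, but it leaves a positive gap to the MAP threshold. Each CB must still cross the jump of its own turbo decoder, however widely its shared bits are spread. The area $V-W$ measures the resulting loss.

\subsection{Strong Constituent Encoders}
The next result shows that the loss need not be small.

\begin{theorem}\label{thm:strong}
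Fix $\lambda$ and $\rho$. Let $g_b$ be primitive of degree $\nu$, and let $g_f$ be uniform among the polynomials of degree less than $\nu$ with constant term $1$. As $\nu\to\infty$,
\[
\es\to\frac{1-R}{1+R}\quad\text{and}\quad\eMAP\to1-R\quad\text{in probability.}
\]
\end{theorem}
\begin{proof}
Fix $\epsilon$, and hence $\eta$. All limits of random quantities are in probability. Let $\mathcal U$ be the set of polynomials of degree less than $\nu$ with constant term $1$. For $u\in\mathcal U$, the parity prefix $ug_f/g_b\bmod D^\nu$ is uniform on $\mathcal U$. Denote its weight by $\pw(u)$.

The entropy of one trellis is the expected number of positions at which some input consistent with the received word has its first one. Suppose that the $\nu$ sections starting at a given position contain $N_e$ erased symbols. A union bound over $\mathcal U$ shows that this position counts with probability at most $2^{N_e-\nu}$. By the law of large numbers, $\Ex A(x)\to0$ for $x<1-\eta$. Since $A(1)=\eta$ and $F$ is monotone, $F(x)\to0$ for $x<1-\eta$ and $F(x)\to1$ for $x>1-\eta$.

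We also need control near $x=0$. The impulse response is a maximum-length sequence, so it has no run of $\nu$ zeros. Distinguishing whether the second one of the input lies within the first $\nu$ sections or later, we get
\[
A(x)\le\sum_{u\in\mathcal U\setminus\{1\}}x^{\wt(u)}\eta^{\pw(u)}+\frac{\nu\,\eta^{\pw(1)}}{1-\eta}\,x^2 .
\]
Here $\Ex\eta^{\pw(u)}\le(\frac{1+\eta}2)^{\nu-1}$. If $x_1>0$ satisfies $(1+x_1)(1+\eta)<2$, it follows that $\sup_{0<x\le x_1}A(x)/x^2\to0$. Using $F(x)\le A(2x)/x$ and the previous paragraph, we conclude that $\sup_{0<x\le x_0}F(x)/x\to0$ for every $x_0<1-\eta$.

Thus, for every fixed $N$, we have $\alpha(y)\ge\min(N,x_0/\sqrt y)$ on $(0,1]$ with probability tending to one. This bound is nonincreasing in $y$. Letting $N\to\infty$ and $x_0\uparrow1-\eta$ gives, uniformly in $y$,
\[
V(y)\ge[2(1-\eta)-o(1)]\,y,\quad W(y)\ge[1-\eta-o(1)]\,y .
\]
Both bounds are tight at $y=1$. For $V$ this is \eqref{eq:V}. For $W$ it follows from $\beta\le1$ and from $\alpha(y)\to(1-\eta)/\sqrt y$ on $(0,1)$. Moreover, $Q(y)\le(1-\lambda)y$, with equality at $y=1$. Hence $\es$ tends to the root of $\epsilon(1-\lambda)=\rho(1-\epsilon)$, and $\epot$ tends to the root of $\epsilon(1-\lambda)=2\rho(1-\epsilon)$. By \eqref{eq:eta}, these are the stated limits.
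\end{proof}

At $R=\frac13$, for example, the MAP threshold of these codes approaches the Shannon limit $\frac23$. Their best BP threshold over all coupling memories and profiles approaches $\frac12$.

\subsection{Comparison with Published Thresholds}
The following numbers are quoted for illustration and play no part in the proofs. For the $(1,\frac57)$ encoder with $\lambda=\frac12$ and $R=\frac13$, \cite[Table~I]{duo} gives the BP thresholds $0.6566$, $0.6625$ and $0.6639$ for $m=1$, $5$ and $50$. At the same rate, \cite[Table~II]{GSC} gives $0.6640$ for $m=1000$. The distances to the last value are roughly $0.007/m$, in line with Theorems~\ref{thm:limit} and~\ref{thm:speed}.

Recursion \eqref{eq:uc} also describes the turbo code with repetition factor two that is coupled at the trellis level in \cite{GSC}. That ensemble reaches its area theorem threshold $0.6647$, to four decimals, already at $m=3$. By Theorem~\ref{thm:sat}, the shortfall of PIC-TCs is not an effect of finite memory.

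\section{Concluding Remarks}
We determined the limiting BP threshold and the MAP threshold of randomly interleaved PIC-TCs on the BEC. The MAP threshold is independent of the coupling memory. For the $(1,\frac57)$ encoder and for primitive feedback of degree at least three, the BP threshold under uniform coupling converges at the exact order $1/m$ to a strictly smaller value, whereas it saturates for the accumulator. We have not determined the constant in the $1/m$ term, and our analysis does not cover parity coupling \cite{journal} or other channels.

\end{document}
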